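\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\Ball}{\mathcal B}
\newcommand{\m}{\mathfrak m}
\newcommand{\Kh}{\widehat{\mathcal K}}
\newcommand{\Fh}{\widehat F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Kernel EDMD without Koopman invariance]{Kernel EDMD without Koopman invariance can diverge almost everywhere and destabilize MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

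\begin{abstract}
Kernel extended dynamic mode decomposition (kEDMD) supplies models for predictive control (MPC) whose accuracy is certified by the fill distance. We show that this certificate can fail completely without Koopman invariance. Consider unregularized kEDMD with Wendland kernels of degree $k\ge1$ in dimension $n\ge3$, and a smooth self-map of a domain whose Jacobian is singular but nonzero at some non-fixed point. For suitably clustered sample sets with vanishing fill distance and exact data, the predicted state tends to infinity almost everywhere. For a stable linear plant, we construct arbitrarily fine sample sets for which MPC is infeasible, and others for which it stays feasible and is attracted to a wrong equilibrium.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Koopman methods describe a nonlinear map $F$ through the linear operator $\mathcal K\psi=\psi\circ F$. Kernel extended dynamic mode decomposition (kEDMD; \cite{WRK}) compresses this operator to the span of the kernel features at finitely many sample points. For Wendland kernels, K\"ohne et al.\ \cite{KPSSW} bounded the uniform error by a power of the fill distance, with no other condition on the position of the samples; see \cite{BPSW} for control systems. Their proof uses that the reproducing kernel Hilbert space (RKHS) is invariant under $\mathcal K$, which they verify for sufficiently smooth diffeomorphisms. A systematic study of such invariance is given in \cite{CMPSW}.

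In model predictive control (MPC), error bounds are turned into closed-loop guarantees. This was done for EDMD with an invariant finite dictionary in \cite{BGSW}. To dispense with invariance conditions, Bold, Schaller, Schimperna, and Worthmann \cite{BSSW} apply kEDMD to the drift and to each input map of a control-affine system, and derive practical asymptotic stability. Their error bounds are stated without any condition on the Jacobians of these maps. Later work obtains asymptotic stability \cite{SWSBM} and robustness bounds that are uniform in the horizon \cite{MWPNG}. Terminal conditions are treated in \cite{SBKWM}, where invariance of the RKHS appears as an assumption on the kernel.

Singular Jacobians are common in control. The drift of a system with an input delay is singular everywhere, and so is the input map $(\cos x_3,\sin x_3,0)^\top$ of a unicycle. Results on interpolation outside the RKHS, such as \cite{NWW,EVH}, typically restrict the geometry of the samples. Still, one may hope that invariance is irrelevant for MPC. Its failure only means that \emph{some} observable leaves the RKHS, whereas MPC propagates just the coordinate functions, whose images are as smooth as $F$.

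We show that this hope is unfounded for unregularized kEDMD with Wendland kernels of degree $k\ge1$ in dimension $n\ge3$. Suppose that the Jacobian of a smooth self-map is singular but nonzero at one non-fixed point. Then every sample set has refinements along which the predicted state tends to infinity almost everywhere (Theorem~\ref{thm:div}). This yields a converse to the theorem of \cite{KPSSW}: on an open and dense set of smooth maps, invariance is necessary even for convergence in measure of the predicted state, if only the fill distance is controlled (Corollary~\ref{cor:inv}). For single-input plants with such a drift and a constant input map, MPC becomes infeasible almost everywhere, or saturates the input if the state constraints are dropped (Theorem~\ref{thm:mpc}). For a stable linear plant, it may also remain feasible and converge to a wrong equilibrium, although the surrogate is accurate outside two tiny balls (Theorem~\ref{thm:ex}).

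Our sample sets contain tight clusters. Their analysis uses the flat limit of finitely smooth kernels \cite{SRFH}. The idea that a displacement of critical size leaves an extra term in the limit is borrowed from elliptic problems with oscillating boundaries \cite{AL}. The classical model for Theorem~\ref{thm:div} is the almost everywhere divergence of Lagrange interpolation \cite{EV}. There, the nodes are given and a bad function is constructed. Here, both the map and the observable may be linear.
\medskip

\noindent\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean norm, $\Ball_r(x)$ for open balls, $F'$ for the Jacobian, and $[a:b]=\mathbb Z\cap[a,b]$. The polynomials on $\R^n$ of degree at most $k$ form the space $\mathcal P_k$. Unless a measure is named, ``almost every'' (a.e.) refers to Lebesgue measure.

\section{Kernel EDMD and singular maps}\label{sec:kedmd}

\noindent Throughout, $n\ge3$, $k\ge1$, and $\gamma:=k+\frac12$. The set $\Omega\subset\R^n$ is open, bounded, and connected, has a Lipschitz boundary, and contains the origin.
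\medskip

\noindent\textbf{Wendland kernels}. Let $(\mathcal If)(r)=\int_r^\infty tf(t)\,\mathrm dt$, $\phi=\mathcal I^k(1-r)_+^{\lfloor n/2\rfloor+k+1}$, and $\Phi(x)=\phi(\|x\|)$. The features are $\Phi_y=\Phi(\cdot-y)$, and $\HH$ is the associated RKHS on $\R^n$. We use three standard facts.
\begin{itemize}
\item[(W1)] $\Phi\in C^{2k}(\R^n)\cap C^{2k+1}(\R^n\setminus\{0\})$ vanishes outside $\Ball_1(0)$. On this ball, it is the sum of a polynomial and a finite sum
\[
\Phi^{\rm odd}(x)=\|x\|^{2k+1}(c_0+c_1\|x\|^2+\cdots),\qquad c_0\ne0 .
\]
\item[(W2)] $\HH=H^{\gamma+n/2}(\R^n)$ with equivalent norms \cite[Theorem~10.35]{W}. Hence, $\HH$ embeds into the H\"older space $C^{k,1/2}(\R^n)$, and weak convergence in $\HH$ implies $C^k$-convergence on compact sets.
\item[(W3)] A bounded sequence in $\HH$ whose zeros become dense in a bounded open set $O$ tends to zero in $C^k(\overline O)$.
\end{itemize}
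Here, (W1) follows from the definition of $\phi$, and (W3) follows from (W2) by weak compactness.

For $|\alpha|\le k$, let $\partial^\alpha\Phi_y\in\HH$ denote the representer of $f\mapsto\partial^\alpha f(y)$. These elements are linearly independent since $C_c^\infty\subset\HH$. If $w$ is a finite linear combination of them, $\ip fw$ also denotes the value of the corresponding functional at a $C^k$-function $f\notin\HH$. Polynomial observables are regarded as elements of $\HH$ after multiplication by a radial cutoff that equals one near $\overline\Omega$.
\medskip

\noindent\textbf{The kEDMD surrogate}. A finite set $\X=\{x_1,\dots,x_d\}\subset\Omega$ has the fill distance $h_\X=\sup_{x\in\Omega}\operatorname{dist}(x,\X)$. Let $S_\X f\in\spn\{\Phi_x:x\in\X\}$ be the interpolant of $f$ at $\X$. On $\HH$, the operator $S_\X$ is an orthogonal projection. For $F:\Omega\to\R^n$, kEDMD approximates $\mathcal K\psi=\psi\circ F$ by
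\begin{equation}\label{eq:kedmd}
\Kh_\X\psi:=S_\X\big[(S_\X\psi)\circ F\big].
\end{equation}
The coefficient vector of this function is $K_\X^{-1}K_{F(\X)}K_\X^{-1}(\psi(x_i))_i$, where $K_\X=(\Phi(x_i-x_j))_{i,j}$ and $K_{F(\X)}=(\Phi(F(x_i)-x_j))_{i,j}$.\footnote{We order the indices as in \cite{SBKWM}. This order represents the compression of $\mathcal K$ by which the method is defined in \cite{BSSW}, where $K_{F(\X)}$ is printed transposed.} Applying \eqref{eq:kedmd} to the $n$ coordinate functions gives the \emph{state surrogate} $\Fh_\X:\R^n\to\R^n$. These functions depend continuously, in $\HH$, on the pairwise distinct sample points if $F$ is continuous.

\begin{assumption}[Singular point]\label{a:sing}
We have $F\in C^{k+1}(\Omega,\R^n)$, and $p\in\Omega$ satisfies
\[
q:=F(p)\in\Omega\setminus\{p\},\qquad 0<\rank F'(p)<n .
\]
\end{assumption}

Every singular linear map other than zero satisfies Assumption~\ref{a:sing}, with $p$ a small nonzero vector in its kernel.

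\section{Divergence of kernel EDMD}\label{sec:div}

\noindent The construction exploits the two interpolation steps in \eqref{eq:kedmd}. An almost collinear cluster at $q$ forces a small oscillation into $S_\X\psi$. Composition with $F$ repeats it on $M$ rows of an almost planar cluster at $p$. The second interpolation reads the repeated oscillation as a large slope normal to that plane.

Lemma~\ref{lem:cluster} describes interpolation on collapsing clusters, and Proposition~\ref{prop:limit} shows that the limit of \eqref{eq:kedmd} contains a term of arbitrary size. Lemmas~\ref{lem:rigid} and~\ref{lem:position} ensure that this term vanishes only on a small set. Assumption~\ref{a:sing} is in force up to Theorem~\ref{thm:div}.

Put $A=F'(p)$. Choose orthonormal vectors $\kappa,\tau,\nu_p$ with $A\kappa=0\ne A\tau$, and a unit vector $\nu_q\perp A\tau$. For $y\in\{p,q\}$, let $D_y\in\HH$ represent $f\mapsto\partial_{\nu_y}f(y)$.

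\begin{definition}
A \emph{skeleton} is a finite set $Y$ with $\{p,q\}\subset Y\subset\Omega$, together with subspaces $E_y\subset\R^n$, $y\in Y$, such that $E_p=\spn\{\kappa,\tau\}$ and $E_q=\spn\{A\tau\}$. Let $W\subset\HH$ be spanned by the representers of all derivatives of order $0,\dots,k$ at $y\in Y$ along $E_y$. For $f$ of class $C^k$ near $Y$, define $I_Wf\in W$ by $\ip{I_Wf}w=\ip fw$ for all $w\in W$. We set
\[
f^\perp:=f-I_Wf,\qquad \beta(\psi):=\ip{\psi^\perp}{D_q}.
\]
\end{definition}

On $\HH$, $I_W$ is the orthogonal projection onto $W$. Note that $D_p,D_q\notin W$.
\medskip

\noindent\textbf{Collapsing clusters}. Fix a skeleton. For $y\in Y$, take a finite pattern $\Xi_y\subset E_y$ containing $0$ on which no nonzero polynomial on $E_y$ of degree at most $k$ vanishes. Take displacements $\sigma_{y\zeta}\in\R^n$, $\zeta\in\Xi_y$, with $\sigma_{y0}=0$. For small $\delta>0$, the points
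\[
x_{y\zeta}=y+\delta\zeta+\delta^\gamma\sigma_{y\zeta}
\]
are distinct and form a set $\X_\delta$ with $Y\subset\X_\delta\subset\Omega$. Let $\A_y$ consist of the weights $(a_{y\zeta})_{\zeta\in\Xi_y}$ with $\sum_\zeta a_{y\zeta}\pi(\zeta)=0$ for all $\pi\in\mathcal P_k$. On $\A=\bigoplus_y\A_y$, define
\begin{gather*}
N_\delta a=\delta^{-\gamma}\sum_{y,\zeta}a_{y\zeta}\Phi_{y+\delta\zeta},\qquad
Ta=\sum_{y,\zeta}a_{y\zeta}\,\partial_{\sigma_{y\zeta}}\Phi_y,\\
\Gamma(a,\tilde a)=c_0\sum_y\sum_{\zeta,\eta\in\Xi_y}a_{y\zeta}\tilde a_{y\eta}\|\zeta-\eta\|^{2k+1}.
\end{gather*}
Along a sequence $\delta\to0$, we say that $f_\delta$ \emph{tends to $f$ with roughness $r\in\A$} if, near $Y$, the $f_\delta$ are bounded in $C^{k,1/2}$ and converge to $f$ in $C^k$, and if
\[
\ip{f_\delta}{N_\delta\tilde a}\to\Gamma(r,\tilde a)\qquad\forall\,\tilde a\in\A .
\]

\begin{lemma}[Interpolation on clusters]\label{lem:cluster}
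\textup{(i)} $\Gamma$ is an inner product on $\A$. As $\delta\to0$, we have $N_\delta a\rightharpoonup0$ in $\HH$ and $\ip{N_\delta a}{N_\delta\tilde a}\to\Gamma(a,\tilde a)$.

\textup{(ii)} Let $f_\delta$ tend to $f$ with roughness $r$. Then $S_{\X_\delta}f_\delta$ tends to $I_Wf+(Ta)^\perp$ weakly in $\HH$ and with roughness $a$, where $a\in\A$ solves
\begin{equation}\label{eq:limit}
\Gamma(a,\tilde a)=\Gamma(r,\tilde a)+\ip{f^\perp-(Ta)^\perp}{T\tilde a}\qquad\forall\,\tilde a\in\A .
\end{equation}
\end{lemma}

\begin{proof}
(i) By Taylor's formula, $|\ip f{N_\delta a}|\le C\|f\|_{C^{k,1/2}}$, and the left-hand side is $O(\delta^{1/2})$ for $f\in C_c^\infty$. Thus, $N_\delta a$ is bounded and tends weakly to zero. Next,
\[
\ip{N_\delta a}{N_\delta\tilde a}=\delta^{-2k-1}\sum_{y,z\in Y}\ \sum_{\zeta,\eta}a_{y\zeta}\tilde a_{z\eta}\,\Phi\big(y-z+\delta(\zeta-\eta)\big).
\]
The inner sum annihilates all polynomials in $\zeta-\eta$ of degree at most $2k+1$, because each monomial has degree at most $k$ in $\zeta$ or in $\eta$. By (W1), the terms with $y\ne z$ tend to zero, and the sum of the others tends to $\Gamma(a,\tilde a)$. Finally, for $\chi\in C_c^\infty$, the functions $\delta^\gamma\chi((\cdot-y)/\delta)$ are bounded in $H^{\gamma+n/2}$. For small $\delta$, their inner product with $N_\delta a$ is $\sum_\zeta a_{y\zeta}\chi(\zeta)$. Hence, $\Gamma(a,a)=0$ forces $a=0$.

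(ii) Fix coordinates on $E_y$. For each derivative $\partial^\alpha$ along $E_y$ with $|\alpha|\le k$, choose weights with $\sum_{\zeta\in\Xi_y}d^\alpha_{y\zeta}\pi(\zeta)=\partial^\alpha\pi(0)$ for all $\pi\in\mathcal P_k$. They complete a basis of $\A_y$ to a basis of $\R^{\Xi_y}$. A basis of the range of $S_{\X_\delta}$ is therefore given by
\[
w_\delta^{y\alpha}=\delta^{-|\alpha|}\sum_\zeta d^\alpha_{y\zeta}\Phi_{x_{y\zeta}},\qquad
L_\delta a=\delta^{-\gamma}\sum_{y,\zeta}a_{y\zeta}\Phi_{x_{y\zeta}},
\]
where $a$ runs through a basis of $\A$. Taylor's formula yields
\[
\ip g{w_\delta^{y\alpha}}=\partial^\alpha g(y)+O(\delta^{1/2}),\qquad
\ip g{L_\delta a}=\ip g{N_\delta a+Ta}+O(\delta^{1/2}),
\]
uniformly for $g$ bounded in $C^{k,1/2}$ near $Y$, and in particular on the unit ball of $\HH$. By (i), the Gram matrix of the basis converges to the matrix of the form $\|w+Ta\|_\HH^2+\Gamma(a,a)$, which is positive definite on $W\times\A$. The right-hand sides of the interpolation equations converge as well. Hence, so do the coefficients, and
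\[
S_{\X_\delta}f_\delta=w+Ta+N_\delta a+o(1)\quad\text{in }\HH
\]
for some $(w,a)\in W\times\A$. By (i), the weak limit is $w+Ta$ and the roughness is $a$. In the limit, the interpolation equations read $I_W(w+Ta)=I_Wf$ and
\[
\ip{w+Ta}{T\tilde a}+\Gamma(a,\tilde a)=\ip f{T\tilde a}+\Gamma(r,\tilde a).
\]
The first gives $w+Ta=I_Wf+(Ta)^\perp$, and the second then gives \eqref{eq:limit}.
\end{proof}

\begin{proposition}[Attainable predictions]\label{prop:limit}
Let a skeleton, a number $b\in\R$, and finitely many observables in $\HH$ be given. Then there are finite sets $\X_j$ with $Y\subset\X_j\subset\Omega$ such that each of these observables $\psi$ satisfies
\begin{equation}\label{eq:attain}
\Kh_{\X_j}\psi\ \to\ I_W\big[(I_W\psi)\circ F\big]+b\,\beta(\psi)\,D_p^\perp\qquad\text{in }C^k(\overline\Omega).
\end{equation}
\end{proposition}

\begin{proof}
We first let $\delta\to0$ for a fixed number $M\ge k+1$ of rows, and then let $M\to\infty$. The space $W$ does not depend on $M$.

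\emph{Step 1: The patterns.} Fix any patterns for $y\ne p,q$, and set
\[
\Xi_q=\{iA\tau:i\in[0:k+1]\},\quad
\Xi_p=\{i\tau+l\kappa:i\in[0:k+1],\ l\in[0:M-1]\}.
\]
For $y\in\{p,q\}$, let $\lambda_y(a)$ be the sum of the weights $a_{y\zeta}$ over the points with $i=k+1$. Write $\lambda_y=\Lambda_y\Gamma(\omega_y,\cdot)$ with $\Lambda_y>0$ and a $\Gamma$-unit vector $\omega_y\in\A_y$. The space $\A_q$ is one-dimensional, and $\Lambda_q$, $\omega_q$ do not depend on $M$.

We claim that $\Lambda_p\to\infty$. Let $a^l\in\A_p$ have the weights $(-1)^{k+1-i}\binom{k+1}i$ in row $l$ and vanish elsewhere. Then $\lambda_p(a^l)=1$. Up to sign, $\Gamma(a^l,a^{l'})$ is the central difference of order $2k+2$ of $c_0\|x\|^{2k+1}$ at $(l-l')\kappa$ in direction $\tau$. Derivatives of this order are homogeneous of degree $-1$, so $|\Gamma(a^l,a^{l'})|\le C/(1+|l-l'|)$. Testing $\lambda_p$ with $\sum_la^l$ gives $\Lambda_p^2\ge cM/\log M$ for some $c>0$, as claimed.

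Put $\theta_q=(\Lambda_q/\Lambda_p)^{1/2}$ and $\theta_p=b\theta_q$; both tend to zero as $M\to\infty$. For $y\in\{p,q\}$, give the points with $i=k+1$ the displacement $\theta_y\Lambda_y^{-1}\nu_y$. All other displacements are zero. Then $Ta=\sum_{y\in\{p,q\}}\theta_y\Gamma(a,\omega_y)D_y$, and \eqref{eq:limit} implies
\begin{equation}\label{eq:two}
\Gamma(a,\omega_y)=\Gamma(r,\omega_y)+\theta_y\ip{f^\perp-(Ta)^\perp}{D_y},\qquad y\in\{p,q\}.
\end{equation}
Multiply by $\theta_yD_y$ and add. If $f$ is bounded in $C^k$ near $Y$ independently of $M$, we obtain
\begin{equation}\label{eq:Ta}
Ta=\sum_{y\in\{p,q\}}\theta_y\Gamma(r,\omega_y)D_y+O\big(\theta_q^2(1+\|Ta\|_\HH)\big).
\end{equation}

\emph{Step 2: The inner interpolation.} The constant sequence $\psi$ has roughness zero by Lemma~\ref{lem:cluster}(i). Hence, $v_\delta:=S_{\X_\delta}\psi$ tends to $v=I_W\psi+(Ta)^\perp$ with some roughness $a$. From \eqref{eq:Ta} we get $Ta\to0$ as $M\to\infty$. With \eqref{eq:two}, this gives
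\begin{equation}\label{eq:first}
v\to I_W\psi\ \text{ in }\HH,\qquad \Gamma(a,\omega_q)/\theta_q\to\beta(\psi)\qquad(M\to\infty).
\end{equation}

\emph{Step 3: Composition.} Since $\|v_\delta\|_\HH\le\|\psi\|_\HH$, the functions $f_\delta=v_\delta\circ F$ are bounded in $C^{k,1/2}$ near $Y$, uniformly in $\delta$ and $M$. Along a subsequence common to the given observables, they tend to $v\circ F$ with some roughness $r$. Moreover, $\Gamma(r,\omega_q)$ is bounded independently of $M$.

To compute $\Gamma(r,\omega_p)$, let $\tilde a\in\A_p$. Summing its weights over $l$ gives weights $A_*\tilde a$ on $A\Xi_p=\Xi_q$ with $A_*\tilde a\in\A_q$ and $\lambda_q(A_*\tilde a)=\lambda_p(\tilde a)$. For fixed $M$,
\begin{equation}\label{eq:lin}
\sum_\zeta\tilde a_{p\zeta}\big[v_\delta(F(p+\delta\zeta))-v_\delta(q+\delta A\zeta)\big]=o(\delta^\gamma).
\end{equation}
Indeed, split $v_\delta$ into its Taylor polynomial of degree $k$ at $q$ and a remainder. The polynomial contributes $O(\delta^{k+1})$, because $F\in C^{k+1}$ and $\tilde a$ annihilates $\mathcal P_k$. The gradient of the remainder is $O(\delta^{\gamma-1})$ within distance $O(\delta)$ of $q$, and the two arguments differ by $O(\delta^2)$. This proves \eqref{eq:lin}.

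Consequently, $\Gamma(r,\tilde a)=\Gamma(a,A_*\tilde a)$. Comparing the values of $\lambda_q$ shows that $A_*\omega_p=(\Lambda_p/\Lambda_q)\omega_q=\theta_q^{-2}\omega_q$. Thus, by \eqref{eq:first},
\[
\theta_p\Gamma(r,\omega_p)=b\,\Gamma(a,\omega_q)/\theta_q\to b\beta(\psi),\qquad \theta_q\Gamma(r,\omega_q)\to0\qquad(M\to\infty).
\]

\emph{Step 4: The outer interpolation.} By Lemma~\ref{lem:cluster}, $\Kh_{\X_\delta}\psi=S_{\X_\delta}f_\delta$ converges weakly, and hence in $C^k(\overline\Omega)$, to $I_W[v\circ F]+(T\hat a)^\perp$ for some $\hat a\in\A$. By \eqref{eq:Ta} and Step~3, $T\hat a\to b\beta(\psi)D_p$ as $M\to\infty$. In view of \eqref{eq:first}, choosing a sufficiently small $\delta$ from the subsequence for each $M$ yields \eqref{eq:attain}.
\end{proof}

\noindent\textbf{Choice of the skeleton}. Consider a finite sum $g=\sum_y\pi_y(\partial)\Phi_y$ with distinct points $y$ and $\pi_y\in\mathcal P_k$. We call $y$ a \emph{center} of $g$ if $\pi_y\ne0$, and write $U(g)$ for the union of the balls $\Ball_1(y)$ over all centers. The function $g$ vanishes outside $U(g)$.

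\begin{lemma}[Zeros of kernel sums]\label{lem:rigid}
For every polynomial $\pi$, including $\pi=0$, we have $g\ne\pi$ a.e.\ on $U(g)$. In particular, $\psi^\perp\ne0$ a.e.\ on $\Omega$ for every skeleton and every nonzero polynomial $\psi$.
\end{lemma}

\begin{proof}
The function $g-\pi$ is real analytic away from the centers and the unit spheres around them. If the claim fails, it vanishes on a ball in $U(g)$ that avoids these sets. Let $Z\ne\emptyset$ consist of the centers whose unit balls contain this ball. By (W1),
\[
\sum_{y\in Z}H_y(\cdot-y),\qquad H_y:=\pi_y(-\partial)\Phi^{\rm odd},
\]
equals a polynomial there, and hence on the connected set $\R^n\setminus Z$. So each $H_y$ is analytic at the origin. Since $\deg\pi_y\le k$, the function $H_y$ is $\|x\|$ times a polynomial. Restricting it to lines through the origin shows that $H_y=0$.

The homogeneous part of $H_y$ of lowest degree is $c_0\pi^{\rm top}_y(-\partial)\|x\|^{2k+1}$, where $\pi_y^{\rm top}$ is the leading homogeneous part of $\pi_y$. It is nonzero, because the Fourier transform of $\|x\|^{2k+1}$ is a nonzero multiple of $\|\xi\|^{-n-2k-1}$ away from the origin. This is a contradiction. For the last assertion, take $g=I_W\psi$ and note that $\psi^\perp=\psi$ outside $U(g)$.
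\end{proof}

\begin{lemma}[General position]\label{lem:position}
Let $\m$ be a finite Borel measure on $\Omega$, and let $Y_0\subset\Omega$ be finite with $p,q\in Y_0$ and $\m(Y_0)=0$. For every nonzero polynomial $\psi$ and every $\eta>0$, there is a skeleton with $Y\supset Y_0$, $\beta(\psi)\ne0$, and $\m\{D_p^\perp=0\}<\eta$.
\end{lemma}

\begin{proof}
Start from $Y=Y_0$, and use $E_y=\{0\}$ for all $y\ne p,q$. We add points one at a time, never choosing an atom of $\m$. Adding $y$ replaces $f^\perp$ by
\begin{equation}\label{eq:update}
f^\perp-f^\perp(y)\,\Phi_y^\perp/\|\Phi_y^\perp\|_\HH^2 .
\end{equation}
Write $g=D_p^\perp$ for the current skeleton; $p$ is one of its centers. We use two observations.

First, let $y_0\in\Omega\setminus Y$ be a zero of $g$. Since $\Phi_{y_0}^\perp\ne0$, adding a point $y$ close to $y_0$ changes $g$ and its coefficients arbitrarily little. So all centers persist, and $y$ becomes a center if $g(y)\ne0$.

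Second, if $g$ changes by at most $s$ in the uniform norm, all new zeros lie in $\{0<|g|\le s\}$. The $\m$-measure of this set tends to zero with $s$.

\emph{Step 1.} Suppose that $\Omega\setminus Y\not\subset U(g)$. The connected set $\Omega\setminus Y$ meets $U(g)$, so it contains a point $y_0\in\partial U(g)$, and $g(y_0)=0$. By Lemma~\ref{lem:rigid}, there are points $y$ arbitrarily close to $y_0$ with $g(y)\ne0$. Adding one of them keeps all centers and creates a new one at distance more than $\frac12$ from the old ones. As $\Omega$ is bounded, this can happen only finitely often. Afterwards, $g\ne0$ a.e.\ on $\Omega$.

\emph{Step 2.} Cover $\Omega$ by finitely many open sets $O\subset\Omega$ of diameter less than one, and treat them in turn. If $\m(O\cap\{g=0\})>0$, pick a zero $y_0\in O\setminus Y$. Each $x\in O\setminus Y$ is a center of $\Phi_x^\perp$, so $\Phi_y^\perp(x)=\Phi_x^\perp(y)\ne0$ for a.e.\ $y\in O$. By Fubini's theorem, a.e.\ $y\in O$ satisfies both $g(y)\ne0$ and $\Phi_y^\perp\ne0$ $\m$-a.e.\ on $O$. Add such a point close to $y_0$. By \eqref{eq:update}, this removes $\m$-almost all old zeros in $O$. The centers persist, and the new zeros have arbitrarily small measure. After the last set, we may thus assume that $\m\{g=0\}<\eta$.

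\emph{Step 3.} If $\beta(\psi)\ne0$, we are done. Otherwise, choose a unit vector $\xi$ orthogonal to $A\tau$ and to $\nabla g(q)$, which is possible since $n\ge3$. For $y=q+s\xi$ and $s\downarrow0$, we have $g(y)=o(s)$, whereas $\Phi_y^\perp/s\to(\partial_\xi\Phi_q)^\perp\ne0$. Hence, for small $s$, adding $y$ or any point close enough to it changes $g$ so little that $\m\{g=0\}<\eta$ remains true. By \eqref{eq:update}, the new value of $\beta(\psi)$ is $-\psi^\perp(y)D_q^\perp(y)/\|\Phi_y^\perp\|_\HH^2$. By Lemma~\ref{lem:rigid}, it is nonzero for a.e.\ $y$ near $q$.
\end{proof}

We can now prove the main result. Besides Lebesgue measure, it admits singular measures, which we will need to follow closed-loop trajectories.

\begin{theorem}[Divergence almost everywhere]\label{thm:div}
Let $n\ge3$, $k\ge1$, and let Assumption~\ref{a:sing} hold. Let $\psi$ be a nonzero polynomial, $\X_0\subset\Omega$ a finite set, and $\m$ a finite Borel measure on $\Omega$ with $\m(\X_0\cup\{p,q\})=0$. Then there are finite sets $\X_0\subset\X_1\subset\X_2\subset\dots\subset\Omega$ with $h_{\X_j}\to0$ and
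\[
|(\Kh_{\X_j}\psi)(x)|\to\infty\qquad\text{for $\m$-a.e.\ }x\in\Omega .
\]
In particular, if $\psi$ is a linear form, then $\|\Fh_{\X_j}(x)\|\to\infty$ for $\m$-a.e.\ $x\in\Omega$.
\end{theorem}

\begin{proof}
Given $\X_{j-1}$ with $\m(\X_{j-1})=0$, choose a finite $\m$-null set $Y_0\supset\X_{j-1}\cup\{p,q\}$ with $h_{Y_0}<1/j$. Apply Lemma~\ref{lem:position} with $\eta=2^{-j}$. For large $b$, the limit in \eqref{eq:attain} exceeds $j+1$ in modulus outside a set of $\m$-measure less than $2^{-j}$. Proposition~\ref{prop:limit} provides $\X_j\supset Y_0$ for which $\Kh_{\X_j}\psi$ has uniform distance less than one from this limit. By continuity, we may move the points of $\X_j\setminus Y_0$ off the atoms of $\m$. Then $\m(\X_j)=0$ and
\begin{equation}\label{eq:bad}
h_{\X_j}<1/j,\qquad \m\{|\Kh_{\X_j}\psi|\le j\}<2^{-j}.
\end{equation}
The Borel--Cantelli lemma completes the proof.
\end{proof}

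\begin{remark}
Let $\m$ be Lebesgue measure. For each $j$, the sampling sequences in $\Omega^{\mathbb N}$ that have an initial segment of distinct points satisfying \eqref{eq:bad} form an open set in the product topology. This set is dense because $\X_0$ is arbitrary. Hence, for a Baire-generic sampling sequence, a subsequence of the predictions diverges almost everywhere.
\end{remark}

Let $\mathcal F$ be the set of maps that are $C^\infty$ near $\overline\Omega$ and satisfy $F(\overline\Omega)\subset\Omega$, with the topology of $C^\infty(\overline\Omega)$. In the following statement, the chain (a)$\Rightarrow$(b)$\Rightarrow$(c) is the argument of \cite{KPSSW}. The new part is the way back from the weak property (d).

\begin{corollary}[Necessity of invariance]\label{cor:inv}
Let $n\ge3$ and $k\ge1$. For all $F$ in an open and dense subset of $\mathcal F$, and for all nonzero linear $F\in\mathcal F$, the following are equivalent.
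\begin{itemize}
\item[(a)] $\det F'\ne0$ on $\overline\Omega$.
\item[(b)] The space $\HH|_\Omega$ is invariant under $\mathcal K$.
\item[(c)] There are $C,h_0>0$ with $\|\mathcal K-\Kh_\X\|_{\HH\to L^\infty(\Omega)}\le Ch_\X^{k+1/2}$ whenever $h_\X\le h_0$.
\item[(d)] $\Fh_{\X_j}\to F$ in measure on $\Omega$ for every nested sequence with $h_{\X_j}\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
Local diffeomorphisms preserve local Sobolev regularity, so (a) implies (b). Under (b), $\mathcal K$ is bounded on $\HH|_\Omega$ by the closed graph theorem. For small $h_\X$, we have $\|f-S_\X f\|_{L^\infty(\Omega)}\le Ch_\X^{k+1/2}\|f\|_\HH$ by \cite[Theorem~11.17]{W}. Together with $\mathcal K-\Kh_\X=\mathcal K(I-S_\X)+(I-S_\X)\mathcal KS_\X$, this gives (c), and (c) implies (d).

By Theorem~\ref{thm:div}, (d) excludes Assumption~\ref{a:sing}. So the equivalence holds for each $F\in\mathcal F$ that satisfies either (a) or Assumption~\ref{a:sing}. This covers the nonzero linear maps. Condition (a) is open. So is the existence of a closed ball in $\Omega$ on which $F'\ne0$, $F(x)\ne x$, and $\det F'$ takes both signs, and this condition implies Assumption~\ref{a:sing}.

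The union of these two open sets is dense. Indeed, if (a) fails, choose $p\in\Omega$ close to a zero of $\det F'$. A small affine perturbation achieves $F(p)\ne p$ and $\rank F'(p)=n-1$. A small quadratic perturbation then achieves $\nabla\det F'(p)\ne0$.
\end{proof}

\section{Consequences for kEDMD-MPC}\label{sec:mpc}

\noindent With exact data, i.e., cluster radius zero, the model of \cite{BSSW} replaces the drift and each input map by its state surrogate. Theorem~\ref{thm:div} applies to any of these maps that satisfies Assumption~\ref{a:sing}. We work out the consequences for the plant
\begin{equation}\label{eq:plant}
x^+=F(x)+Bu,\qquad u\in\mathbb U=[-1,1],\quad B\in\Omega\setminus\{0\}.
\end{equation}
The constant input map has the surrogate $\widehat B_\X=(S_\X\mathrm{id})(B)\,S_\X1$, which tends to $B$ in $C^1(\overline\Omega)$ as $h_\X\to0$ by (W3).

Let $Q$ be symmetric positive definite, $R>0$, and $\mathbb X\subset\Omega$ compact. At the measured state $\hat x$, kEDMD-MPC applies the first element of a solution of
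\begin{equation}\label{eq:ocp}\tag{OCP}
\begin{gathered}
\min_{u\in\mathbb U^N}\ \sum_{i=0}^{N-1}\big(z_i^\top Qz_i+Ru_i^2\big)\quad\text{s.t.}\quad z_0=\hat x,\quad z_{i+1}=\Fh_\X(z_i)+\widehat B_\X(z_i)u_i,\\
z_i\in\mathbb X_i:=\{z: z+d\in\mathbb X\text{ whenever }\|d\|\le i\varepsilon\},\qquad i\in[1:N].
\end{gathered}
\end{equation}
In \cite{BSSW}, the tightening $\varepsilon$ is the asserted error bound, which tends to zero with $h_\X$. We treat $\varepsilon\ge0$ as a parameter. We also consider \eqref{eq:ocp} without state constraints, the formulation used in \cite{SWSBM}.

\begin{theorem}[Infeasibility and saturation]\label{thm:mpc}
Let $n\ge3$, $k\ge1$, and let the drift of \eqref{eq:plant} satisfy Assumption~\ref{a:sing}. Let $\X_0\supset\{0,B\}$ and $\m$ be as in Theorem~\ref{thm:div}. Then there are nested finite sets $\X_j\supset\X_0$ with $h_{\X_j}\to0$ such that, for $\m$-a.e.\ $\hat x\in\Omega$ and all $j\ge j_0(\hat x)$, the following hold.
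\begin{itemize}
\item[(a)] \eqref{eq:ocp} is infeasible for every $N\ge1$ and $\varepsilon\ge0$.
\item[(b)] Without state constraints, every solution has $|u_0|=1$, for every $N\ge2$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:div} to $\psi(x)=B^\top Qx$, and let $\hat x$ be a point of divergence. For large $j$, the state $z_1$ has distance more than one from $\Omega$ for all $u_0\in\mathbb U$. This proves (a).

All features vanish at such $z_1$. Hence, $z_2=0$, and $u_0$ enters the cost only through $Ru_0^2+z_1^\top Qz_1$. Since $B\in\X_j$, we have $\widehat B_{\X_j}(\hat x)=s_jB$ with $s_j\to1$. So the coefficient of $u_0^2$ stays bounded, whereas the coefficient $2s_j(\Kh_{\X_j}\psi)(\hat x)$ of $u_0$ tends to infinity in modulus. This proves (b).
\end{proof}

\begin{remark}\label{rem:repair}
Theorems~1 and~2 and Lemma~1 of \cite{BSSW} thus require a further hypothesis on the maps or on the samples. Stability theorems that take an error bound as a hypothesis are not contradicted. What fails is the step from a small fill distance to that bound.

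The same data do determine a good model. Omitting the inner interpolation in \eqref{eq:kedmd}, a variant also studied in \cite{KPSSW}, gives the state surrogate $S_\X F$. By \textup{(W3)}, it converges to $F$ in $C^k(\overline\Omega)$ for every $F\in\mathcal F$ as $h_\X\to0$.
\end{remark}

\section{A linear example}\label{sec:ex}

\noindent To see what happens in closed loop, consider the controllable system
\begin{equation}\label{eq:shift}
x^+=Ax+e_3u=\big(\tfrac12x_2,\ \tfrac12x_3,\ u\big)^\top
\end{equation}
with $\Omega=(-6,6)^3$, $\mathbb X=[-5,5]^3$, $\mathbb U=[-1,1]$, $Q=I$, and $R=1$. Both $\Omega$ and $\mathbb X$ are forward invariant under all inputs. The input $u\equiv0$ is optimal for the exact model, costs at most $\frac{21}{16}\|\hat x\|^2$, and reaches the origin in three steps. In particular, the plant is cost controllable. The input $u=1$ has the equilibrium $x^\star=(\frac14,\frac12,1)^\top$.

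\begin{theorem}[Loss of practical stability]\label{thm:ex}
Let $k\ge1$, and let $x(t)$ denote the closed loop of \eqref{eq:shift} under kEDMD-MPC.
\begin{itemize}
\item[(a)] Omit the state constraints. There are nested sample sets $\X_j\ni0$ with $h_{\X_j}\to0$ such that, for a.e.\ $x(0)\in\Omega$, all $j\ge j_0(x(0))$, and all $N\ge2$, we have $\|x(t)\|\ge1$ for all $t\ge1$.
\item[(b)] Keep the state constraints. For every $\eta>0$, there are a sample set $\X\ni0$ with $h_\X\le\eta$ and a ball $\Ball$ around $x^\star$ with the following property. For all $N\ge2$, $\varepsilon\in[0,\frac1{2N}]$, and $x(0)\in\Ball$, \eqref{eq:ocp} is feasible at all times and $x(t)=x^\star$ for $t\ge3$. Moreover, $\Fh_\X$ and $\widehat B_\X$ have $C^1$-error at most $\eta$ on $\Omega$ outside two balls of radius $\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Apply Theorem~\ref{thm:mpc} with $p=e_1$, $q=0$, and $\X_0=\{0,e_3\}$. As $\m$, take the sum of the following measures on $\Omega$: volume, area on the planes $x_3=\pm1$, length on the four lines $(\R,\pm\frac12,\pm1)$, and unit masses at the eight points $(\pm\frac14,\pm\frac12,\pm1)$. With inputs $\pm1$, the only states reachable from $\hat x$ are
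\[
\hat x,\qquad(\tfrac12\hat x_2,\tfrac12\hat x_3,\pm1),\qquad(\tfrac14\hat x_3,\pm\tfrac12,\pm1),\qquad(\pm\tfrac14,\pm\tfrac12,\pm1).
\]
For a.e.\ $\hat x$, none of these finitely many states lies in the exceptional $\m$-null set. For large $j$, the input is therefore saturated at all times, and $|x_3(t)|=1$ for $t\ge1$.

(b) We construct a surrogate whose error is a narrow peak in the direction $e_3$. Let $\Theta=\operatorname{diag}(1,1,-1)$ and $H=\Ball_\rho(x^\star)\cup\Ball_\rho(\Theta x^\star)$. Below, $o(1)$ refers to $\rho\to0$ and is uniform in all other quantities.

\emph{Step 1: The skeleton.} Take $p=x^\star-se_3$ with $0<s<\rho/2$, $q=Ap$, $\kappa=e_1$, $\tau=e_2$, and $\nu_p=\nu_q=e_3$. Consider finite sets $Y\subset\Omega$ with
\begin{equation}\label{eq:Y}
\Theta Y=Y,\qquad AY\subset Y,\qquad Y\cap H=\{p,\Theta p\},\qquad h_Y\le2\rho .
\end{equation}
They contain $0$ and can be made arbitrarily dense in $\Omega\setminus H$, because $A^3=0$, $\Theta A=A$, and $A\Omega\subset\Omega\setminus H$. Set
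\[
E_p=E_{\Theta p}=\spn\{e_1,e_2\},\qquad E_{Ap}=E_{A\Theta p}=\spn\{e_1\},
\]
and $E_y=\{0\}$ otherwise. Let $\psi_1,\psi_2,\psi_3$ be the coordinate functions. Since $AE_y\subset E_{Ay}$ for all $y\in Y$, we have $I_W[\psi_l^\perp\circ A]=0$. With (W3), this gives
\begin{equation}\label{eq:base}
I_W[(I_W\psi_l)\circ A]=I_W[\psi_l\circ A]=\psi_l\circ A+o(1)\quad\text{in }C^1(\overline\Omega).
\end{equation}

Let $\chi\in C_c^\infty(\Ball_\rho(x^\star))$ equal one on $\Ball_{\rho/2}(x^\star)$. The function $(x_3-p_3)\chi(x)$ is orthogonal to $W$, and its inner product with $D_p$ is one. Hence,
\[
\partial_3D_p^\perp(p)=\|D_p^\perp\|_\HH^2\ge c_\rho>0
\]
with $c_\rho$ independent of $s$ and $Y$. Since $D_p^\perp(p)=0$ and $\|D_p^\perp\|_\HH\le\|D_p\|_\HH$, (W2) yields $D_p^\perp(x^\star)\ge c_\rho s-Cs^{3/2}$. Fix $s$ so that this bound is positive. Then $\varphi:=-3D_p^\perp/D_p^\perp(x^\star)$ vanishes on $Y$ and is bounded in $\HH$ independently of $Y$. By (W3), every $Y$ that satisfies \eqref{eq:Y} and is sufficiently dense in $\Omega\setminus H$ has
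\begin{equation}\label{eq:phi}
\varphi(x^\star)=-3,\qquad\|\varphi\|_{C^1(\Omega\setminus H)}<\rho .
\end{equation}

\emph{Step 2: The surrogate.} The space $W$ is invariant under the reflection $\Theta$, and $q_3=0$. So $D_q^\perp$ and $\psi_3^\perp$ are odd in $x_3$, while $\psi_1^\perp$ and $\psi_2^\perp$ are even. Thus, $\beta(\psi_1)=\beta(\psi_2)=0$.

If also $\beta(\psi_3)=0$, we modify $Y$. Take a point of $Y\cap\Ball_{1/2}(q)$ off the plane $x_3=0$, and shift a copy of it slightly along $e_1$ to obtain $y_0\notin Y$. As $Ae_1=0$, the set $Y\cup\{y_0,\Theta y_0\}$ still satisfies \eqref{eq:Y}. By continuity, \eqref{eq:phi} and the estimate between the outer terms of \eqref{eq:base} hold for $Y\cup\{y,\Theta y\}$ if $y$ is close enough to $y_0$. This skeleton is symmetric as well. Applying \eqref{eq:update} in the subspace of odd functions shows that its value of $\beta(\psi_3)$ is
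\[
-\psi_3^\perp(y)D_q^\perp(y)\big/\big\|\tfrac12(\Phi_y-\Phi_{\Theta y})^\perp\big\|_\HH^2 ,
\]
which is nonzero for a.e.\ such $y$ by Lemma~\ref{lem:rigid}.

We may therefore apply Proposition~\ref{prop:limit} with $b=-3/(\beta(\psi_3)D_p^\perp(x^\star))$. It yields $\X\supset Y$ with
\begin{equation}\label{eq:model}
\Fh_\X(x)=Ax+\varphi(x)e_3+o(1),\qquad\widehat B_\X(x)=e_3+o(1)\qquad\text{in }C^1(\overline\Omega).
\end{equation}
Also, $\Fh_\X(0)=0$ because $0\in\X$. For small $\rho$, this proves the claims on the fill distance and the $C^1$-error.

\emph{Step 3: The closed loop.} Let $\Ball\subset\Ball_\rho(x^\star)$ be a ball around $x^\star$ on which $|\varphi+3|\le\rho$. Let $\hat x\in\Ball$, $u\in\mathbb U^N$, and $w=u_0-3\in[-4,-2]$. Up to errors $o(1)$, the predicted states are
\begin{equation}\label{eq:pred}
\begin{gathered}
z_1=(\tfrac14,\tfrac12,w),\qquad z_2=(\tfrac14,\tfrac w2,u_1),\qquad z_3=(\tfrac w4,\tfrac{u_1}2,u_2),\\
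z_i=(\tfrac{u_{i-3}}4,\tfrac{u_{i-2}}2,u_{i-1})\quad(i\ge4),
\end{gathered}
\end{equation}
up to and including the first $i\ge1$ with $z_i\in H$. This follows from \eqref{eq:phi} and \eqref{eq:model}; the errors do not accumulate since $A^3=0$. These states lie in $(-\frac92,\frac92)^3\subset\mathbb X_i$, and $z_1,z_2,z_3\notin H$.

Compare $u$ with $(u_0,0,\dots,0)$. By \eqref{eq:pred}, the latter sequence is admissible, and its cost in stages $0$ to $3$ is at most that of $u$ plus $o(1)$. Its remaining cost is $o(1)$, because $z_4=o(1)$ and $\|\Fh_\X(z)\|\le\frac34\|z\|$ on $\Ball_{1/2}(0)$. A visit to $H$, in contrast, costs at least one. Hence, optimal inputs, which exist by compactness, satisfy $z_i\notin H$ for $i\in[1:N-1]$, and no state constraint is active.

Along such a trajectory, the derivatives $\dot z_i=\partial z_i/\partial u_0$ satisfy $\dot z_i=A^{i-1}e_3+o(1)$ for $1\le i\le4$, and $\|\dot z_{i+1}\|\le\frac34\|\dot z_i\|$ for $i\ge1$. In particular, $\sum_{i\ge4}\|\dot z_i\|=o(1)$. The derivative of the cost with respect to $u_0$ is therefore
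\[
2u_0+2w\sum_{i=0}^{\min\{2,N-2\}}4^{-i}+o(1)\le-2+o(1)<0 .
\]
This forces $u_0=1$. On $\Ball$, the closed loop is thus $x^+-x^\star=A(x-x^\star)$. It leaves $\Ball$ invariant and reaches $x^\star$ in three steps.
\end{proof}

\section{Conclusions}

\noindent For unregularized kEDMD with Wendland kernels of degree $k\ge1$ and generic smooth maps in dimension $n\ge3$, a vanishing fill distance guarantees convergence of the state surrogate exactly when the RKHS is Koopman invariant. Without invariance, exact data, cost controllability, and a long horizon do not suffice for practical stability of kEDMD-MPC, even for a linear plant. Interpolating the successor states directly removes the divergence. Our sample sets contain tight clusters, and we make no claim about quasi-uniform or random samples, regularized kEDMD, or planar systems.

\end{document}
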